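# THE SEQUENTIAL DESIGN OF EXPERIMENTS AT THE BOUNDARY BETWEEN THE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** In [2], A. E. Albert showed that two composite hypotheses can be tested with risk close to $c\log(1/c)/I(\theta)$ when experiments are chosen sequentially and cost $c$ each. His theorem covers only states which stay away from the boundary between the hypotheses. This paper removes that restriction for regular parametric models with an arbitrary set of experiments. We characterize the risk functions of the optimal order which can be attained, to within a factor $1+o(1)$, uniformly on compact sets that cross the boundary. When the boundary is smooth, one procedure has risk uniformly asymptotic to $cH(r(\theta)I(\theta)/c)/I(\theta)$, with a corresponding formula on the boundary itself. Here $r$ is the regret, and $H$ depends only on the order to which $r$ vanishes. No procedure which does as well everywhere does better anywhere.

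**1. Introduction.** An experimenter who must choose between two hypotheses has the most work to do when the true state lies near the border between them. The asymptotic theory of sequential design says little about these states.

Chernoff [4] treated finitely many states and Albert [2] infinitely many. For each $\epsilon>0$ and each compact set lying *inside* the two hypotheses, Theorem 4 of [2] gives a procedure with risk at most $(1+\epsilon+o(1))c\log(1/c)/I(\theta)$ on that set. Theorem 5 of [2] is a matching lower bound at each fixed $\theta$. Section 12(a) of [2] points out that the argument fails at the boundary, where the information number $I(\theta)$ vanishes.

Kiefer and Sacks [16] obtained Bayes versions of these results, and Keener [15] studied second order terms for finitely many states. For a prescribed error probability, the optimal constant at a fixed state was found in [9] and [7], and for general dominated models by Degenne and Serré [6].

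Three lines of work come closer to ours. Lai [17] and Lai and Zhang [18] constructed nearly optimal tests without an indifference zone, for a single experiment from an exponential family. Harding and Kandasamy [11] bounded the risk of selecting the largest of several means, to within logarithmic factors. Adusumilli [1] found the locally minimax rule for comparing two treatments. The present results allow a general model and design, and determine the whole risk function with its exact constant. As far as we know, the characterization and the uniform unimprovability are new even for a single experiment.

Albert's example will serve as a prototype. Either of two normal variables with means $m_1,m_2$ and unit variances may be observed, and the sign of $g=m_1-m_2$ is to be decided, with regret $|g|^\beta$. Here $I(\theta)=g^2/8$. If $|g|=c^s$ with $0<s<1/(\beta+2)$, our risk is asymptotically $1-(\beta+2)s$ times Albert's expression. As $g\to0$ his expression is unbounded, while our risk stays of order $c^{\beta/(\beta+2)}$. The hypothesis $\min(m_1,m_2)>0$, whose boundary has a corner, is covered by all our theorems except the last.

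**2. The relevance of the product of regret and information.** This section is motivation only. After $n$ well chosen observations the risk is roughly $cn+r\exp(-nI)$. This is least when $nI=\log z$, where $z=rI/c$. For fixed $\theta$, $\log z$ and $\log(1/c)$ are equivalent.

Suppose that at distance $\Delta$ from the boundary $r$ has order $\Delta^\beta$ and $I$ has order $\Delta^2$. The equivalence is then lost as $\Delta$ decreases, and $z$ is bounded in a layer of width $c^{1/(\beta+2)}$. Within this layer errors are not rare, and normal approximations take the place of large deviations.

A good procedure has to tolerate those errors. By (9.1) below, if the error probability is everywhere at most $1/4$, then $E_\theta N\ge(\log2)/(2I(\theta))$, and the risk is unbounded near the boundary. This applies to the procedures of [6], [7] and [9].

**3. General formulation.** The states form an open convex set $\Theta\subset R^d$, partitioned into $\Theta_0,\Theta_1,\Theta_2$. For $i=1,2$, the hypothesis $H_i$ asserts that $\theta\in\Theta_i$, and for such $\theta$ we put $a(\theta)=\Theta_{3-i}$. A wrong decision incurs the regret $r(\theta)$, which is zero on $\Theta_0$.

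The experiments form a measurable space $\mathcal E$. Experiment $e$ yields an observation with density $f_\theta=f(\cdot,\theta,e)$ with respect to a probability measure $\nu_e$; both depend measurably on $e$. Given $e$, the observation is independent of the past. A *design* $\lambda$ is a probability distribution on $\mathcal E$, and an observation under $\lambda$ consists of an experiment drawn from $\lambda$ together with its outcome.

Procedures may randomize, and may depend on $c$. If $N$ is the sample size and $\alpha(\theta)$ the probability of error, the risk is
$$R(\theta)=cE_\theta N+r(\theta)\alpha(\theta).$$

Let $I(\theta,\varphi,e)=E_\theta\log(f_\theta/f_\varphi)$, and let $J(\theta,e)$ be the Fisher information matrix. Writing $\lambda$ in place of $e$ denotes the average under $\lambda$. The letter $K$ always stands for a compact convex subset of $\Theta$ which meets both hypotheses; every compact subset of $\Theta$ lies in such a set. For $\theta\notin\Theta_0$ put
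$$I_K(\theta)=\sup_\lambda\ \inf_{\varphi\in K\cap a(\theta)}I(\theta,\varphi,\lambda),\qquad I(\theta)=\inf_KI_K(\theta),$$
and let $I=0$ on $\Theta_0$. When $\mathcal E$ is finite the designs form a compact set, so $I(\theta)$ is Albert's number $\max_\lambda\inf_{\varphi\in a(\theta)}I(\theta,\varphi,\lambda)$.

Let $\Delta(\theta)$ be the distance from $\theta$ to $\Theta_0$. The regret will have order $\Delta^\beta$ for a fixed $\beta\ge0$. Put
$$\delta=c^{1/(\beta+2)},\qquad z(\theta)=\frac{r(\theta)I(\theta)}c,\qquad \Phi(\theta)=\delta^\beta\,\frac{\log(2+\Delta(\theta)/\delta)}{1+(\Delta(\theta)/\delta)^2}.$$
Note that $\delta^{-2}$ observations cost $\delta^\beta$.

The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They may depend on $K$ but not on $c$ or $\theta$. We write $u\asymp v$ for $\kappa v\le u\le Cv$.

DEFINITION. A *target* is a function $\Psi$ of $\theta$ and $c$ such that $\Psi\asymp\Phi$ on each $K$ for small $c$. A procedure *attains* $\Psi$ if $R\le(1+o(1))\Psi$ as $c\to0$, uniformly on each $K$.

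DEFINITION. In the *normal model at* $\theta_0$, experiment $e$ yields a normal vector with mean $J(\theta_0,e)^{1/2}(\theta-\theta_0)$ and identity covariance. The hypotheses, regret and cost are unchanged.

**4. A class of procedures.** Fix $K$, and let $\lambda_0$ be the design provided by assumption A2 below. A *pilot estimate of size* $m$ is a point $\tilde\theta$ which maximizes the likelihood of $m$ observations under $\lambda_0$ over a fixed finite $m^{-1/2}$-net in $K$.

Put $\ell(s)=\log(s^{\beta+2}/c)$. Given $L>1$, define $s_0$ by $\ell(s_0)=L$, and let $c$ be so small that $s_0\le\max_K\Delta$. The procedure $A(K,L)$ runs through the scales $s=2^ks_0$ in decreasing order. It begins with the least one exceeding $\max_K\Delta$ and ends with $s_0$. At scale $s$ it puts
$$\ell=\ell(s),\qquad\gamma=\ell^{-1/4},\qquad m=\lceil\gamma\ell/s^2\rceil,$$
and carries out the following *phase* with new observations.

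(1) Form a pilot estimate $\tilde\theta$ of size $m$. If $\Delta(\tilde\theta)<s$, end the phase.

(2) Otherwise choose $\lambda$ so that $I(\tilde\theta,\varphi,\lambda)\ge I_K(\tilde\theta)/(1+\gamma)$ for all $\varphi\in K\cap a(\tilde\theta)$. Take $n=\lceil(1+\gamma)^2\ell/I_K(\tilde\theta)\rceil$ observations under $\lambda$ and $m$ more under $\lambda_0$.

(3) If the sum of $\log(f_{\tilde\theta}/f_\varphi)$ over these $n+m$ observations is at least $\ell$ for every $\varphi\in K\cap a(\tilde\theta)$, stop and accept the hypothesis containing $\tilde\theta$. If not, end the phase.

If no phase reaches a decision, a *final stage* follows, again with new observations. In Theorem 1 it is an immediate guess. In Theorem 3 it imitates a procedure for a normal model.

**5. The main theorems.** Theorem 1 shows that Albert's bound holds uniformly up to the boundary once $\log(1/c)$ is replaced by $\log z$. The boundary may be arbitrarily rough. Theorem 2 is the matching lower bound where $z$ is large.

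Theorem 3 is the characterization. A target can be attained if and only if it respects that lower bound and can be attained, on each ball of radius $O(\delta)$ near the boundary separately, in the normal model at the center of the ball. Thus, to first order, nothing is paid for not knowing where along the boundary $\theta$ lies, or whether it is near the boundary at all.

Theorem 4 treats smooth boundaries. It gives the risk function described in the summary and proves that it cannot be improved.

**6. The assumptions.** The first two concern the model.

A1: $f_\theta$ is positive and three times continuously differentiable in $\theta$. For each $K$ there is a measurable $G(y,e)\ge1$ which bounds the partial derivatives of $\log f_\theta$ of orders one to three on $K$, and $\sup_e\sup_{\theta\in K}E_\theta G^3<\infty$.

A2: For each $K$ there is a design $\lambda_0$ with $I(\theta,\varphi,\lambda_0)\ge\kappa\min(1,|\theta-\varphi|^2)$ for all $\theta\in K$ and $\varphi\in\Theta$.

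The next four concern the decision problem.

B1: $\Theta_1$ and $\Theta_2$ are open and nonempty, and $\Theta_0$ is the boundary of each in $\Theta$.

B2: $r\asymp\Delta^\beta$ on $K\setminus\Theta_0$, for each $K$.

B3: $I$ is continuous on $\Theta_1\cup\Theta_2$.

B4: For each $K$ there is a $\kappa$ with the following property. If $\varphi\in K\setminus\Theta_0$ and $0<s\le\kappa$, then the hypothesis containing $\varphi$ contains a point $\varphi'$ with $|\varphi'-\varphi|\le s$ and $\Delta(\varphi')\ge\kappa s$.

A1, A2, B1 and B2 are in force throughout. B3, which is also assumed in [2], and B4 are used only for lower bounds. B4 allows corners but excludes cusps. For Theorem 4 we need

C1: There are a continuously differentiable $g$ and a continuous $w>0$ such that $\Theta_1=\{g>0\}$, $\Theta_2=\{g<0\}$, $\nabla g\ne0$ on $\Theta_0$, and $r=w|g|^\beta$ off $\Theta_0$.

By moving along $\pm\nabla g$ one sees that C1 implies B4, and that $|g|\asymp\Delta$ on each $K$.

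**7. Information numbers and the pilot estimate.**

LEMMA 1. *On $K$, $J(\theta,e)$ is bounded and Lipschitz in $\theta$, uniformly in $e$, and the eigenvalues of $J(\theta,\lambda_0)$ are at least $\kappa$. Uniformly in $e$ and in $\theta,\theta',\varphi\in K$,*
$$|E_\theta F-E_{\theta'}F|\le C|\theta-\theta'|\quad\text{if } |F|\le G^2,\tag{7.1}$$
$$I(\theta,\varphi,e)=\tfrac12(\varphi-\theta)^TJ(\theta,e)(\varphi-\theta)+O(|\varphi-\theta|^3),\tag{7.2}$$
$$E_\theta\nabla\log f_\varphi=J(\varphi,e)(\theta-\varphi)+O(|\theta-\varphi|^2),\tag{7.3}$$
$$|I(\theta,\varphi,e)-I(\theta,\theta',e)-I(\theta',\varphi,e)|\le C|\theta-\theta'|\,|\theta'-\varphi|.\tag{7.4}$$
*If $h=O(n^{-1/2})$ and a fixed number $O(n)$ of experiments $e_j$ are chosen sequentially by any rule, then under $\theta$*
$$\sum\log(f_{\theta+h}/f_\theta)=h\cdot\sum\nabla\log f_\theta-\tfrac12\sum h^TJ(\theta,e_j)h+O_P(n^{-1/2}).\tag{7.5}$$

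PROOF. The derivatives of $f_\theta$ up to order three are bounded by $CG^3f_\theta$. Taylor's formula and Fubini's theorem, applied to $\int f_\theta\,d\nu_e=1$, therefore give $E_\theta\nabla\log f_\theta=0$ and $E_\theta\nabla^2\log f_\theta=-J(\theta,e)$.

Integrating $|F\nabla f|\le CG^3f$ along the segment from $\theta$ to $\theta'$ gives (7.1), and hence the Lipschitz property. Taylor's formula now gives (7.2) and (7.3), and the eigenvalue bound follows from (7.2) and A2.

The expression in (7.4) equals $(E_\theta-E_{\theta'})\log(f_{\theta'}/f_\varphi)$. The logarithm is bounded by $CG|\theta'-\varphi|$, so (7.1) applies. Finally, (7.5) follows from Taylor's formula, because $\sum[\nabla^2\log f_\theta+J(\theta,e_j)]$ is a martingale with second moment $O(n)$. ∎

LEMMA 2. *On $K$ we have $I\asymp\Delta^2$. If $\theta,\theta'\in K$ lie in the same hypothesis and $0<\gamma\le1$, then*
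$$(1+\gamma)I_K(\theta')\ge I_K(\theta)-C|\theta-\theta'|^2/\gamma.\tag{7.6}$$
*In particular $I_K$ is continuous on $K\setminus\Theta_0$.*

PROOF. By B1 and convexity, $\Delta(\theta)$ is the distance from $\theta$ to $a(\theta)$. So A2 gives $I\ge\kappa\Delta^2$. If $K^+$ is a compact convex neighborhood of $K$, then (7.2) gives $I\le I_{K^+}\le C\Delta^2$ on $K$.

Put $x=|\theta-\theta'|$ and $y=|\theta'-\varphi|$, where $\varphi\in K$. By (7.4) and A2,
$$I(\theta',\varphi,\lambda)+\gamma I(\theta',\varphi,\lambda_0)\ge I(\theta,\varphi,\lambda)-Cx^2-Cxy+\gamma\kappa y^2\ge I(\theta,\varphi,\lambda)-Cx^2/\gamma.$$
Since $(\lambda+\gamma\lambda_0)/(1+\gamma)$ is a design, (7.6) follows. ∎

LEMMA 3. *Let $\theta\in K$, and take $n$ observations under one design. The function $\sum\log(f_\varphi/f_\theta)$ of $\varphi\in K$, less its expectation, has a Lipschitz constant $W$ with $E_\theta W^2\le Cn$. A pilot estimate of size $m$ satisfies $E_\theta|\tilde\theta-\theta|^2\le C/m$.*

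PROOF. Each first derivative of $\log f_\varphi$ is bounded by $G$ and is Lipschitz in $\varphi$ with constant $CG$. These functions therefore form classes with bounded uniform entropy integral. For such a class, the supremum of the centered sums of $n$ observations has second moment at most $CnE_\theta G^2$ ([21], Theorem 2.14.1). As $K$ is convex, this bounds $W$.

For the pilot estimate, put $x=|\tilde\theta-\theta|$ and compare $\tilde\theta$ with a net point within $m^{-1/2}$ of $\theta$. By A2 and (7.2), $\kappa mx^2\le C+W(x+m^{-1/2})$. Hence $x^2\le C(1/m+W^2/m^2)$. ∎

**8. Bounds on the risk under $A(K,L)$.** The constants in the next two lemmas do not depend on $L$.

LEMMA 4. *Let $\theta\in K$ and suppose that the phase at scale $s$ is entered. Let $N_s$ be its number of observations and $p_s$ the probability that it reaches a decision.*

(a) *It reaches a wrong decision with probability at most $\exp(-\ell)$.*

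(b) *If $\Delta(\theta)\ge2s$, then $1-p_s\le C\gamma$.*

(c) *If $\Delta(\theta)\le s/2$, then $E_\theta N_s\le C\ell^{3/4}/s^2$. Otherwise $E_\theta N_s\le p_s\ell/I(\theta)+C\ell^{3/4}/s^2$.*

PROOF. An error requires the likelihood ratio of $\tilde\theta$ to $\theta$ in step (3) to be at least $\exp\ell$. Given $\tilde\theta$, this ratio has mean one. This proves (a).

Put $x=|\tilde\theta-\theta|$, and call the pilot *good* if $x\le\gamma s/2$. By Lemma 3 it is bad with probability at most $C/(\gamma^3\ell)=C\gamma$. A good pilot leads to step (2) if $\Delta(\theta)\ge2s$, and does not if $\Delta(\theta)\le s/2$.

Suppose that step (2) is entered. Then $I_K(\tilde\theta)\ge\kappa s^2$, so $n+m\le C\ell/s^2\le Cm/\gamma$. Let $W$ be the sum of the Lipschitz constants of Lemma 3 for the two new samples, and put $y=|\tilde\theta-\varphi|$. By (7.4) and A2, the sum in step (3) is at least
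$$(1+\gamma)\ell+\kappa my^2-[C(n+m)x+W]y\ \ge\ (1+\gamma)\ell-\frac{[C(n+m)x+W]^2}{4\kappa m}.$$
The last term does not involve $\varphi$, and its expectation on the event considered is at most $C/\gamma^2$. So the probability of entering step (2) and reaching no decision is at most $C/(\gamma^3\ell)=C\gamma$. This proves (b).

The samples under $\lambda_0$, the bad pilots and the inconclusive tests together contribute at most $C\gamma\ell/s^2$ to $E_\theta N_s$. If a good pilot leads to step (2), then $\theta$ and $\tilde\theta$ lie in the same hypothesis, and (7.6) gives $I(\theta)\le I_K(\theta)\le(1+C\gamma)I_K(\tilde\theta)$. In that case $n\le\ell/I(\theta)+C\gamma\ell/s^2$. This proves (c). ∎

Let $q$ be the probability of reaching the final stage. Let $R_1$ be the expected cost and regret incurred in the phases, and $R_2$ the risk of the final stage taken alone. Then $R=R_1+qR_2$.

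LEMMA 5. *There is an $L_0$ such that, for $L\ge L_0$ and $\theta\in K$, we have $q\le(4s_0/\Delta)^{\beta+5}$ and*
$$R_1\le\frac c{I(\theta)}\left[(1-q)\ell(\Delta)+C\ell(\Delta)^{3/4}\right]\quad\text{if }\Delta\ge s_0/2,$$
$$R_1\le CcL^{3/4}/s_0^2\quad\text{if }\Delta<s_0/2.$$

PROOF. Choose $L_0$ so that $\ell(s_0/2)\ge1$ and the bound in Lemma 4(b) is at most $2^{-\beta-5}$. There are at least $\log_2(\Delta/4s)$ scales in $(s,\Delta/2]$. So the probability $q_s$ of entering the phase at scale $s$ is at most $\min\{1,(4s/\Delta)^{\beta+5}\}$. Also $q\le q_{s_0}$.

Let $\Delta\ge s_0/2$. Summing geometric series on either side of $\Delta$ gives
$$\sum_sq_s\ell(s)^{3/4}s^{-2}\le C\ell(\Delta)^{3/4}\Delta^{-2},\qquad r(\theta)\sum_sq_s\exp(-\ell(s))\le Cc\Delta^{-2}.$$
Moreover $\sum_{s<2\Delta}q_sp_s\ell(s)\le(1-q)(\ell(\Delta)+C)$. Lemmas 2 and 4 now give the first bound.

If $\Delta<s_0/2$, the first case of Lemma 4(c) applies at every scale. Each of the two series is then at most a constant times its term at $s_0$, with $q_s$ replaced by one, and $r\le Cs_0^\beta$. ∎

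THEOREM 1. *Let the final stage of $A(K,L_0)$ be an immediate guess. Then for all small $c$ and all $\theta\in K$ we have $R(\theta)\le C\Phi(\theta)$, and*
$$R(\theta)\le\frac c{I(\theta)}\left[\log z(\theta)+C(\log z(\theta))^{3/4}\right]\quad\text{whenever }z(\theta)\ge2.$$

PROOF. Here $s_0\asymp\delta$ and $R_2\le r$. If $\Delta\ge s_0/2$, then $qr\le Cc/\Delta^2$ and $\ell(\Delta)=\log z+O(1)$, so Lemma 5 gives both bounds. If $\Delta<s_0/2$, then $R\le C\delta^\beta$, while $\Phi$ and $c/I$ are at least $\kappa\delta^\beta$. ∎

**9. Comparison with other procedures.** Consider any procedure with $E_\theta N<\infty$, and let the design $\lambda$ be proportional to its expected use of the experiments under $\theta$. By Wald's identity, the Kullback-Leibler number of the whole record for $\theta$ against $\varphi$ is $E_\theta N\cdot I(\theta,\varphi,\lambda)$. This is at least the number for the terminal decision alone (compare [14], Lemma 1). Hence, for every $\varphi\in a(\theta)$,
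$$E_\theta N\cdot I(\theta,\varphi,\lambda)\ge(1-\alpha(\theta))\log(1/\alpha(\varphi))-\log2.\tag{9.1}$$

THEOREM 2. *Assume B3 and B4. Given $K$ and $\epsilon>0$, there is a compact $K'\supset K$ with the following property. For each $C_0$ there is a $z_0$ such that any procedure with $R\le C_0\Phi$ on $K'$ satisfies*
$$R(\theta)\ge(1-\epsilon)\,c\log z(\theta)/I(\theta)\quad\text{for all }\theta\in K\text{ with }z(\theta)\ge z_0.$$

PROOF. Let $\eta>0$ be small; constants may depend on it. We first find a $K_1\supset K$ with $I_{K_1}\le(1+\eta)I$ on $K\setminus\Theta_0$. Let $K^+$ be as in Lemma 2. Mixing a design with $\lambda_0$, and using A2 for alternatives outside $K^+$, gives $(1+\eta)I\ge\min(I_{K^+},\eta\kappa)$ on $K\setminus\Theta_0$. So $K^+$ serves wherever $\Delta$ is less than some $s>0$. On the compact set $K\cap\{\Delta\ge s\}$ the function $I$ is positive, and Lemma 2, B3 and Dini's theorem show that every large enough $K_1$ serves.

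Let $\lambda$ be as in (9.1). Applying the definition of $I_{K_1}$ to $(\lambda+\eta\lambda_0)/(1+\eta)$, we find $\varphi\in K_1\cap a(\theta)$ with
$$I(\theta,\varphi,\lambda)+\eta I(\theta,\varphi,\lambda_0)\le(1+\eta)^3I(\theta).$$
Thus $|\theta-\varphi|\le C\Delta(\theta)$. Apply B4 with $s$ a small multiple of $\Delta(\theta)$, and use (7.2) and (7.4). We obtain a point $\varphi'\in a(\theta)$, in a fixed compact neighborhood $K'$ of $K_1$, such that
$$\Delta(\varphi')\ge\kappa\Delta(\theta),\qquad I(\theta,\varphi',\lambda)\le(1+\eta)^4I(\theta).$$
Since $\alpha\le C_0\Phi/r$, both $\alpha(\theta)$ and $\alpha(\varphi')$ are $O(\log z(\theta)/z(\theta))$ for large $z(\theta)$. Now use (9.1) at $\varphi'$. ∎

**10. The attainable risk functions.** The next lemma allows the experiment to be changed at every observation.

LEMMA 6. *Let $K,M,T,\epsilon$ be given, and let $n$ be sufficiently large. Let $\theta_0\in K$, and take the given model and the normal model at $\theta_0$ in either order. For each procedure in the first model with $N\le Tn$, there is a procedure in the second with sample size $N'\le(T+\epsilon)n$ and the following property. For $|\theta-\theta_0|\le M/\sqrt n$, we have $E_\theta N'\le E_\theta N+\epsilon n$, and the two probabilities of accepting $H_1$ differ by at most $\epsilon$.*

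PROOF. Both models satisfy A1, uniformly in $\theta_0$, and they share the matrices $J(e)=J(\theta_0,e)$. Put $h=\theta-\theta_0$. By *score* we mean $\nabla\log f_{\theta_0}$, and by *distance* total variation distance. Fix a small $\eta>0$, on which the $O$-terms may depend.

We use Lindeberg's estimate. Let $\xi$ have bounded third moment, and let $U$ be an independent normal vector whose covariance has eigenvalues at least $\kappa n$. Then $\xi+U$ is at distance $O(n^{-3/2})$ from the normal law with the same mean and covariance. To see this, expand the density of $U$ by Taylor's formula. The terms up to second order involve only two moments of $\xi$, and the third derivatives have $L^1$ norm $O(n^{-3/2})$.

By Lemma 1, $\mathcal E$ can be divided into a bounded number $\bar k$ of measurable classes, with representatives $e_k$, so that in class $k$
$$J(e)\le J_k:=J(e_k)+\eta J(\lambda_0).$$
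Note that $J_k=(1+\eta)J(\lambda_k)$ for a design $\lambda_k$.

In the first model, append to each observation of class $k$ an independent normal vector with mean $(J_k-J(e))^{1/2}h$ and identity covariance, which the procedure ignores. Under $\theta_0$ the score $\xi$ of the enlarged observation has mean zero and covariance $J_k$. Group the observations of each class into consecutive blocks of length $b=\lceil\eta n/\bar k\rceil$, and put $t=(1+\eta)b$. The second procedure will run the first on simulated observations.

*Opening a block.* When a block of class $k$ is opened, take $b'=\lceil(1+\eta)^3b\rceil$ observations under $\lambda_k$ in the second model. By (7.1) and (7.3), the sum of their scores, divided by $1+\eta$, has mean $tJ_kh+O(1)$ and covariance $bJ_k+O(\sqrt n)$. Add an independent $N(0,\eta bJ_k)$ vector and call the result $U_0$. By $b'$ applications of Lindeberg's estimate, $U_0$ is at distance $o(1)$ from $N(tJ_kh,tJ_k)$. Only boundedly many blocks are needed, so we may suppose that this is its exact law.

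*Simulating an observation.* Suppose that the $j$th observation of the block is requested, on experiment $e$. Let $Y'$ be an enlarged observation on $e$ under $\theta_0$, and let $U'$ be an independent $N(0,(t-j)J_k)$ vector. Draw $(Y,U_j)$ from the conditional law of $(Y',U')$ given $\xi(Y')+U'=U_{j-1}$. Give $Y$ to the first procedure, and keep $U_j$ as the *remainder* of the block.

*Accuracy.* For the analysis, imagine that $\lceil Tn/b\rceil$ blocks of each class are opened at the outset, and that all are completed with the $e_k$ after the first procedure stops. There are then $O(n)$ steps.

Under $\theta_0$, compare the simulation with the ideal law in which the history is genuine and, given the history, the remainders are independent with laws $N(0,(t-j)J_k)$. The two agree at the outset. Since $t-j\ge\eta b$, Lindeberg's estimate shows that one step applied to the ideal law gives the next ideal law to within $O(n^{-3/2})$. So the final distance is $O(n^{-1/2})$.

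Under $\theta$, let the final ideal law consist of a genuine history and independent $N(\eta bJ_kh,\eta bJ_k)$ remainders. In the simulation, the likelihood ratio of $\theta$ to $\theta_0$ is
$$\exp\sum_{\text{blocks}}\left(h\cdot U_0-\tfrac12t\,h^TJ_kh\right),$$
where $U_0$ is the sum of the scores of the block and its final remainder. This ratio has bounded second moment. By (7.5), the ideal likelihood ratio is the same function of the history and remainders, multiplied by $\exp o_P(1)$. Both ratios have mean one, so the distance between the two laws under $\theta$ also tends to zero. All these estimates are uniform in $\theta_0$, $\theta$ and the procedure.

*Cost.* At most $N/b+\bar k$ blocks are actually opened. Hence $N'\le b'(N/b+\bar k)\le N+\epsilon n/2$ if $\eta$ is small and $n$ is large. ∎

THEOREM 3. *Assume B3 and B4. A target $\Psi$ can be attained if and only if the following two conditions hold for every $K$ and every $\epsilon>0$.*

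(i) *There is a $z_0$ such that, for small $c$, $\Psi\ge(1-\epsilon)\,c\log z/I$ on $K\cap\{z\ge z_0\}$.*

(ii) *For each $M$ and all small $c$: whenever $\theta_0\in K$ and $\Delta(\theta_0)\le M\delta$, some procedure for the normal model at $\theta_0$ has risk at most $\Psi+\epsilon\delta^\beta$ on the ball $|\theta-\theta_0|\le M\delta$.*

PROOF. We use the following remark twice. Suppose that a procedure has risk $O(\delta^\beta)$ at $\theta$ and that $\Delta(\theta)\le2M\delta$, where $M\ge1$. By Markov's inequality, truncation at $T\delta^{-2}$ observations increases its risk at $\theta$ by at most $CM^\beta\delta^\beta/T$.

Suppose that $\Psi$ is attained. Then (i) follows from Theorem 2. To obtain (ii), truncate with a large $T$ and apply Lemma 6 with $n=\delta^{-2}$.

Conversely, assume (i) and (ii), and fix $K$ and $\epsilon$. If $L$ is large, then on $K$, for small $c$,
$$R_1\le(1-q+\epsilon)\Psi.\tag{10.1}$$
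Where $\Delta\ge s_0/2$, this follows from Lemma 5 and (i), because $\log z=\ell(\Delta)+O(1)\ge L-C$. Where $\Delta<s_0/2$, it follows from Lemma 5, because $\Psi\ge\kappa\Phi\ge\kappa cL/s_0^2$. Fix such an $L$; constants may now depend on it.

Let $M$ be large, and put $T=M^{\beta+3}$ and $\eta=M^{-\beta-6}$. The final stage begins with a pilot estimate $\tilde\theta$ of size $\lceil\eta\delta^{-2}\rceil$. By Lemma 3 there is an $M'\ge2M$ such that $P_\theta[|\tilde\theta-\theta|>M'\delta/2]\le\eta$ on $K$.

If $\Delta(\tilde\theta)>M'\delta$, guess. Otherwise take the procedure given by (ii) at $\tilde\theta$, with $M'$ and $\eta$ in place of $M$ and $\epsilon$. Truncate it at $T\delta^{-2}$ observations, and imitate it by Lemma 6 with tolerance $\eta$. As $\tilde\theta$ has finitely many values, no question of measurability arises.

If $\Delta(\theta)\le M\delta$, then $\Psi(\theta)\ge\kappa\delta^\beta/M^2$, and so
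$$R_2\le\Psi+C\delta^\beta(M^\beta/T+\eta T)\le(1+C/M)\Psi.$$
If $u=\Delta(\theta)/\delta>M$, then $R_2\le C\delta^\beta(T+u^\beta)$, and $q\le Cu^{-\beta-5}$ by Lemma 5. Hence
$$qR_2\le C\delta^\beta u^{-2}\le C\Psi/\log M.$$
For large $M$ we have $qR_2\le(q+\epsilon)\Psi$ in both cases. With (10.1), this gives $R\le(1+2\epsilon)\Psi$ on $K$ for all small $c$.

Finally, let $K$ increase to $\Theta$ and $\epsilon$ decrease to zero, sufficiently slowly as $c\to0$. The resulting procedure attains $\Psi$. ∎

**11. Testing the sign of a drift.** The problem of this section is that of Chernoff [5] and Bather [3]; see also [17]. We prove the facts we need, for every $\beta\ge0$.

A *Wiener test* consists of the following: a process $X$ which under $P_0$ is a standard Brownian motion for a filtration $\mathcal G_t$; probabilities $P_\mu$ with density $\exp(\mu X_t-\mu^2t/2)$ on $\mathcal G_t$; a stopping time $\tau$; and a $\mathcal G_\tau$-measurable sign $D$. Put $\bar\tau(\mu)=E_\mu\tau$ and $p_\pm(\mu)=P_\mu[\tau<\infty,D=\pm1]$. The risk is
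$$\rho(\mu)=\bar\tau(\mu)+|\mu|^\beta p_\mp(\mu)\quad\text{for }\pm\mu>0,\qquad\rho(0)=\bar\tau(0).$$
A test is *optimal* if it minimizes $\int\rho(\mu)\,d\mu$.

Let $Q=\int P_\mu\,d\mu$, and write $Q[\cdot]$ for integrals with respect to $Q$. Under $Q$, $X_t/t$ is distributed as Lebesgue measure, and the posterior law of $\mu$ given $\mathcal G_t$ is $N(X_t/t,1/t)$. Put $Z_t=X_t/\sqrt t$ and $\psi(y)=E[(\zeta-y)^\beta;\zeta>y]$, where $\zeta$ is standard normal. The function $\psi$ is strictly decreasing, and
$$\psi(y)\asymp(1+y)^{-\beta-1}\exp(-y^2/2)\qquad(y\ge0).\tag{11.1}$$
The posterior expectations of $|\mu|^\beta1_{\{\pm\mu>0\}}$ are the martingales $B_t^\pm=t^{-\beta/2}\psi(\mp Z_t)$. The least posterior regret on stopping is $S(t,X_t)=\min(B^+_t,B^-_t)$.

Let $V(t,x)$ be the infimum of $E[\sigma-t+S(\sigma,X_\sigma)\mid X_t=x]$ over stopping times $\sigma\ge t>0$. We use the standard theorem on optimal stopping of a diffusion with bounded continuous loss and unit cost of time ([20], Chapter 3). It states that $\mathcal S=\{V=S\}$ is closed in $\{t>0\}$, and that the first entrance to $\mathcal S$ after $t$ attains $V$. No stopping time of a larger filtration for which $X$ is Markov does better.

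LEMMA 7. *Let $y=|x|/\sqrt t$.*

(a) *If $(t,x)\in\mathcal S$, then $S(t,x)\le Ct$.*

(b) *If $y\ge C$ and $S(t,x)\le\kappa t/y^2$, then $(t,x)\in\mathcal S$.*

PROOF. Let $x\ge0$, and condition on $X_t=x$. Continuing until $\sigma$ costs $E(\sigma-t)$ and reduces the expected regret by $E(B^-_\sigma-B^+_\sigma)^+$.

(a) Put $b=x+\sqrt t$, and let $\sigma$ be the first time after $t$ at which $|X|=2b$. The event $F=\{X_\sigma=-2b,\ \sigma-t\le b^2\}$ has probability at least $\kappa$ for every drift $\mu<0$. On $F$ we have $Z_\sigma\le-\sqrt2$, so $B^+_\sigma\le(1-\kappa)B^-_\sigma$. The reduction is therefore at least a constant times $E[B^-_\sigma;F]$, and so at least $\kappa S(t,x)$.

For the cost, $E_\mu(\sigma-t)\le\min(Cb^2,3b/|\mu|)$. If $y\le1$, this is at most $Ct$. If $y>1$, then $b\le2x$ and the posterior probability of $\mu\le x/2t$ is at most $4/y^2$, so again $E(\sigma-t)\le Ct$. At a point of $\mathcal S$ the reduction cannot exceed the cost.

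(b) It suffices to consider bounded $\sigma$. Let $\pi$ be the posterior law weighted by $|\mu|^\beta1_{\{\mu<0\}}$ and normalized. Put $\tilde P=\int P_{\mu'}\pi(d\mu')$ and $F=\{X_\sigma<0\}$. The reduction is at most $E[B^-_\sigma;F]=S(t,x)\tilde P(F)$.

Under $\pi$, $\sqrt t|\mu'|$ has density proportional to $u^\beta\exp(-u^2/2-uy)$, so its second moment is at most $\beta+1$. Thus $\pi\{|\mu'|\le x/t\}\ge1/2$ for large $y$.

Let $x/t\le\mu\le2x/t$. On $F$, the likelihood ratio of any $\mu'\in[-\mu,0)$ to $\mu$ is at least $\exp(\mu x)\ge\exp(y^2)$. Hence $P_\mu(F)\le\tilde P(F)/4$. The Kullback-Leibler number of $P_\mu$ against $\tilde P$ at time $\sigma$ is then at least $(\tilde P(F)^{1/2}-P_\mu(F)^{1/2})^2\ge\tilde P(F)/4$. By convexity it is at most
$$E_\mu(\sigma-t)\int\tfrac12(\mu-\mu')^2\pi(d\mu')\le Cy^2t^{-1}E_\mu(\sigma-t).$$
These values of $\mu$ have posterior probability at least $1/3$. So $E(\sigma-t)\ge\kappa ty^{-2}\tilde P(F)$, and the cost is at least the reduction. ∎

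By (11.1) and Lemma 7, for each $\epsilon>0$ and all small $t$,
$$y^2\ge(\beta+2+\epsilon)\log(1/t)\ \Longrightarrow\ (t,x)\in\mathcal S\ \Longrightarrow\ y^2\ge\log(1/t).\tag{11.2}$$
Let $\tau^*$ be the first time $t>0$ at which $(t,X_t)\in\mathcal S$. It is positive by the law of the iterated logarithm. Decide by the sign of $X_{\tau^*}$, tossing a coin if this is zero. The risk $\rho^*$ of this test is an even function.

LEMMA 8. *This test is optimal, and $\int\rho^*<\infty$. Every optimal test satisfies $\sup_\mu P_\mu[\tau>t]\le C\exp(-\kappa t)$. Its functions $\bar\tau,p_+,p_-$ are continuous, and $p_++p_-=1$.*

PROOF. By (11.2), for small $t$,
$$Q[\tau^*>t]\le C\sqrt{\log(1/t)/t}.\tag{11.3}$$
Hence $Q[\min(\tau^*,t)]\to0$ as $t\to0$. By Lemma 7(a),
$$\int\rho^*\le CQ[\min(\tau^*,t)]+Q[V(t,X_t)].$$
The last term is finite because $V\le S$. It is also a lower bound for $\int\rho$ for every test, being the least integrated risk when observation up to time $t$ is free. This proves optimality.

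Now take any optimal test, and compare it with its truncation at $t\ge1$. This gives
$$\int_t^\infty Q[\tau>s]\,ds\le\psi(0)\,Q[\tau>t].$$
So the left side, and hence $Q[\tau>t]$, decreases exponentially. For $|\mu'-\mu|\le t^{-1/2}$, the Schwarz inequality gives $P_\mu[\tau>t]^2\le3P_{\mu'}[\tau>t]$. Integration over $\mu'$ gives the uniform bound. The remaining assertions follow, since $P_\mu$ is continuous in total variation on each $\mathcal G_t$. ∎

LEMMA 9. *As $\mu\to\infty$, $\rho^*(\mu)\sim2(\beta+2)\mu^{-2}\log\mu$.*

PROOF. Write $\tau=\tau^*$. Fix $\epsilon$, let (11.2) hold for $t\le t_1$, and put $t_\mu=2(1+\epsilon)^2(\beta+2+\epsilon)\mu^{-2}\log\mu$. For $t_\mu\le t\le t_1$, the event $\tau>t$ implies $Z_t\le\mu\sqrt t/(1+\epsilon)$, which has $P_\mu$-probability at most $\exp(-\kappa\mu^2t)$. For $t>t_1$, use the smaller of the bound at $t_1$ and that of Lemma 8. Integration gives $\bar\tau(\mu)\le t_\mu+O(\mu^{-2})$.

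Next we bound the error. The density of $P_\mu$ with respect to $Q$ on $\mathcal G_\tau$ is the posterior density at $\mu$. Put $b=|X_\tau|+\sqrt\tau$. Where $X_\tau\le0$, Lemma 7(a) and (11.1) show that this density is
$$\sqrt{\tau/2\pi}\,\exp\left(-Z_\tau^2/2-\mu|X_\tau|-\mu^2\tau/2\right)\le C\tau b^{\beta+1}\exp(-\mu b).$$
Hence $\mu^{\beta+1}p_-(\mu)\le CQ[\tau\exp(-\mu b/2)]$.

For small $t=2^{-j}$ put $y_j=\sqrt{t\log(1/t)}$. By (11.2) and (11.3), the event $t<\tau\le2t$ contributes at most $Cy_j\exp(-\mu y_j/2)$. The $y_j$ decrease geometrically, so these terms sum to $O(1/\mu)$. Larger values of $\tau$ contribute an exponentially small amount, because $Q[\tau]<\infty$. Thus $p_-(\mu)\le C\mu^{-\beta-2}$, and the upper bound for $\rho^*$ follows.

Finally, the argument for (9.1), applied to the drifts $\mu$ and $-\epsilon\mu$, gives $\frac12(1+\epsilon)^2\mu^2\bar\tau(\mu)\ge(1-o(1))(\beta+2)\log\mu$. ∎

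DEFINITION. For $z>0$, $H(z)=\frac12\mu^2\rho^*(\mu)$, where $\mu=(2z)^{1/(\beta+2)}$.

By Lemma 9, $H(z)\sim\log z$ as $z\to\infty$.

**12. The risk at a smooth boundary.** Assume C1. Put $v=g^2/(2I)$ off $\Theta_0$, and on $\Theta_0$ put
$$v(\theta)=\max\{(\nabla g(\theta)\cdot h)^2:\ h^TJ(\theta,e)h\le1\text{ for all }e\}.$$

LEMMA 10. *Let $\theta_*\in\Theta_0$ and $\eta>0$. There is a design $\lambda$, uniform on a finite list of experiments, such that at $\theta_*$ the matrix $J(\theta_*,\lambda)$ is nonsingular and $\nabla g^TJ(\theta_*,\lambda)^{-1}\nabla g<(1+\eta)v$. The function $v$ is continuous at $\theta_*$, and $v\asymp1$ on each $K$.*

PROOF. Write $v_*=v(\theta_*)$ and $\dot g=\nabla g(\theta_*)$. Let $\mathcal J$ be the closed convex hull of the matrices $J(\theta_*,e)$. Then
$$1/v_*=\min_{\dot g\cdot h=1}\ \max_{J\in\mathcal J}h^TJh.$$
By the minimax theorem, some $J^*\in\mathcal J$ satisfies $h^TJ^*h\ge(\dot g\cdot h)^2/v_*$ for all $h$. Mix $J^*$ with a small multiple of $J(\theta_*,\lambda_0)$, and approximate the result by an average over a finite list. This gives $\lambda$.

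By Lemma 1, $v$ is positive and continuous along $\Theta_0$. Now let $\theta\to\theta_*$ off $\Theta_0$, and let $h$ attain the minimum above. The point $\theta-(1+\eta)g(\theta)h$ eventually lies in $a(\theta)$, so (7.2) gives $I(\theta)\le((1+\eta)^2+o(1))g(\theta)^2/(2v_*)$.

For the reverse inequality use the design $(\lambda+\eta\lambda_0)/(1+\eta)$. By A2, only alternatives with $|\varphi-\theta|=O(|g(\theta)|)$ need be considered. They satisfy $|\dot g\cdot(\varphi-\theta)|\ge(1-o(1))|g(\theta)|$. So (7.2) and the Schwarz inequality give $I(\theta)\ge((1+\eta)^{-2}-o(1))g(\theta)^2/(2v_*)$. This proves continuity. Off $\Theta_0$, the relation $v\asymp1$ follows from Lemma 2. ∎

LEMMA 11. *Let $n\to\infty$ and $\theta_n\to\theta_*$, and suppose that $h^TJ(\theta_*,e)h\le1$ for all $e$. Put $\theta_n(u)=\theta_n+uh/\sqrt n$. Given a procedure for each $n$, there are a subsequence and a Wiener test with the following property. Whenever $u_n\to u$, under $\theta_n(u_n)$,*
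$$\liminf EN/n\ge\bar\tau(u),\quad\liminf P[\text{accept }H_1]\ge p_+(u),\quad\liminf P[\text{accept }H_2]\ge p_-(u).$$

PROOF. Continue sampling after $N$ with a fixed experiment. Let $\sigma_n^2=\max\{1,\sup_eh^TJ(\theta_n,e)h\}$, which tends to one. Append to the $j$th observation an ignored $N(ub_j/\sqrt n,1)$ variable, where $b_j^2=\sigma_n^2-h^TJ(\theta_n,e_j)h$.

Under $u=0$, the scores for the parameter $u$ are martingale differences with conditional variance $\sigma_n^2/n$ and conditional third absolute moments $O(n^{-3/2})$. Let $X^n_t$ be the sum of the first $nt$ of them, linearly interpolated. By the martingale invariance principle ([10], Chapter 4), $X^n$ converges in law to Brownian motion. So do its increments after any fixed time, conditionally on the past.

Let $D_n=1$ if $H_1$ is accepted, and $D_n=-1$ otherwise. Along a subsequence, $(X^n,N/n,D_n)$ converges in law to some $(X,\tau,D)$ in $C[0,\infty)\times[0,\infty]\times\{\pm1\}$. Let $\mathcal G_t$ be generated by
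$$\Gamma_t=\left((X_s)_{s\le t},\ \min(\tau,t),\ D1_{\{\tau\le t\}}\right).$$
If $t$ is not an atom of $\tau$, the corresponding $\Gamma^n_t$ converges to $\Gamma_t$, jointly with $X^n$. Such $t$ are dense, so $X$ is a Brownian motion for $\mathcal G_t$.

By (7.5), the log likelihood ratio of $u_n$ to $0$ for the first $\lceil nt\rceil$ observations is $uX^n_t-u^2t/2+o_P(1)$. By Le Cam's third lemma ([21], Section 3.10), under $u_n$ the law of $\Gamma^n_t$ tends to that of $\Gamma_t$ weighted by $\exp(uX_t-u^2t/2)$. These limits are consistent in $t$ and define $P_u$.

Thus $P[N/n>t]$ and $P[N/n\le t,D_n=\pm1]$ converge to their counterparts under $P_u$. Apply Fatou's lemma to the first, and let $t\to\infty$ in the second. ∎

Define
$$n(\theta)=\left(wv^{\beta/2}/c\right)^{2/(\beta+2)},\qquad\mu(\theta)=g\sqrt{n/v},\qquad\Psi^*(\theta)=c\,n(\theta)\,\rho^*(\mu(\theta)).$$
Off $\Theta_0$ we have $r=cn|\mu|^\beta$, $I=\mu^2/(2n)$ and $z=|\mu|^{\beta+2}/2$. Therefore
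$$\Psi^*(\theta)=\begin{cases}\dfrac c{I(\theta)}\,H\!\left(\dfrac{r(\theta)I(\theta)}c\right),&\theta\notin\Theta_0,\\[2ex] \left(c^\beta w(\theta)^2v(\theta)^\beta\right)^{1/(\beta+2)}E_0\tau^*,&\theta\in\Theta_0.\end{cases}$$

THEOREM 4. *Assume B3 and C1.*

(a) *There is a procedure for which $R/\Psi^*\to1$ as $c\to0$, uniformly on every compact subset of $\Theta$.*

(b) *If any procedure satisfies $R\le(1+o(1))\Psi^*$ uniformly on compact sets, then it also satisfies $R\ge(1-o(1))\Psi^*$ uniformly on compact sets.*

PROOF. On each $K$, $n\asymp\delta^{-2}$ and $|\mu|\asymp\Delta/\delta$. By Lemmas 8 and 9, $\Psi^*$ is a target which satisfies condition (i) of Theorem 3.

It is enough to verify (ii) along sequences with $c\to0$ and $\theta_0\to\theta_*\in\Theta_0$. Write $n_*=n(\theta_*)$ and $v_*=v(\theta_*)$, and take the list of Lemma 10, of length $k$ say. Consider one pass through this list in the normal model at $\theta_0$. Least squares, followed by the addition of independent noise, gives a normal variable with variance $(1+\eta)v_*/k$ and mean
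$$g(\theta_0)+\nabla g(\theta_0)\cdot(\theta-\theta_0)=g(\theta)+o(\delta),$$
uniformly on the ball in (ii).

Put $s=k/((1+\eta)n_*)$, and multiply these variables by $s\sqrt{n_*/v_*}$. Interpolate their partial sums, at time spacing $s$, by independent Brownian bridges. The result is a Brownian motion with drift $\mu(\theta)+o(1)$. The test $\tau^*$ applied to it takes at most $(1+\eta)n_*\tau^*+k$ observations. By the continuity in Lemmas 8 and 10, its risk is at most $(1+\eta)\Psi^*+o(\delta^\beta)$ on the ball. So (ii) holds and $\Psi^*$ can be attained. Part (a) will now follow from (b).

Suppose that (b) fails along a sequence $c\to0$ and a convergent sequence $\theta_c\to\theta_*$. By Theorem 2, $z(\theta_c)$ is bounded. Hence $\theta_*\in\Theta_0$, and we may suppose that $\mu(\theta_c)\to\mu_0$.

Choose $h$ attaining the maximum in the definition of $v_*$, with $\nabla g(\theta_*)\cdot h=\sqrt{v_*}$. The line through $\theta_c$ in direction $h$ meets $\Theta_0$ at a point $\theta_c^0$ within $O(\delta)$ of $\theta_c$. At $\theta_c^0+uh/\sqrt{n_*}$ we have $\mu=(1+o(1))u$ and $n\sim n_*$, uniformly for bounded $u$. In particular $\theta_c$ corresponds to values $u_c\to\mu_0$.

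Apply Lemma 11 along this line. By the hypothesis of (b), the resulting Wiener test has $\rho(u)\le\rho^*(u)$ for all $u\ne0$. It is therefore optimal, and $\rho=\rho^*$ almost everywhere. By Lemma 8, the two risks agree at every $u\ne0$ and have the same one-sided limits at zero. They also agree at zero, because $\rho(0+)+\rho(0-)$ equals $2\bar\tau(0)$ if $\beta>0$ and $2\bar\tau(0)+1$ if $\beta=0$.

Pass to a subsequence on which $u_c$ is always positive, always negative, or always zero. Lemma 11 at $u_c$ then gives
$$\liminf R(\theta_c)/(cn_*)\ge\lim\rho(u_c)=\lim\rho^*(\mu(\theta_c))>0.$$
Thus $\liminf R(\theta_c)/\Psi^*(\theta_c)\ge1$, which is a contradiction. ∎

**13. Concluding remarks.** (a). On a compact subset of $\Theta_1\cup\Theta_2$, $\log z\sim\log(1/c)$. For the models considered here, Theorem 1 therefore contains Albert's upper bound, with $\epsilon=0$, with a remainder term, and with infinitely many experiments. His assumptions and ours are not comparable. He allows an abstract compactified parameter space, while we require a smooth finite-dimensional model and a regret of power order.

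(b). At a corner, condition (ii) of Theorem 3 is a control problem for normal observations, which we have not solved explicitly. We do not know whether an analogue of Theorem 4(b) always holds there. At a smooth boundary, we do not claim that $\Psi^*$ is the only target which cannot be improved.

(c). The procedures discard their data between phases, which simplifies the proofs but would be wasteful in practice. The exponent $3/4$ in Theorem 1 is not claimed to be the best possible.

**14. Acknowledgments.** Several devices are borrowed. The choice of a design from a preliminary sample is from [16], and the alternation of estimation and verification is from [13]. The split likelihood ratio in step (3) is of the kind used in [22]. The idea of lowering the threshold as the sample grows, so as to join the large deviation and diffusion theories, is Lai's [17]. Lemmas 6 and 11 belong to Le Cam's theory of limit experiments; see [19] for sequential experiments and [12] for batched designs. The duality in Lemma 10 is Elfving's [8].
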